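\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\calC}{\mathcal C}
\newcommand{\calS}{\mathcal S}
\newcommand{\calA}{\mathcal A}
\newcommand{\mm}{\mathfrak m}
\newcommand{\fix}{\operatorname{fix}}

\title{Embedding Dimensions for Uniform $\calC^k$ Approximation of $G$-Invariant Functions, Superpolynomial Lower Bounds, and the Classification of Polynomial Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ganguly, Tran and Sarkar proved that, for every $G\le\calS_n$, invariant functions of $n$ points in $\R^d$ can be approximated in the $\calC^k$ norm by invariant polynomials. For $G=\calS_n$ they deduced an embedding dimension that is polynomial in $n$ and independent of $k$. We determine all transitive groups to which this conclusion extends. For $d\ge2$ they are the extensions, of bounded index, of boundedly many wreath products $H\wr\calS_m$ with $H$ of bounded degree. For $d=1$ one must also allow the subgroups that fix certain Vandermonde products. We further show that every primitive group other than $\calS_n$ and $\calA_n$ needs embedding dimension at least $n^{(1-o(1))\log_2n}$. The same bound holds for every transitive group of order $\exp(n^{o(1)})$, and for these groups the constant in the exponent is optimal. Equivalently, these are results on the minimum number of generators of a ring of permutation invariants.
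\end{abstract}

\section{Introduction}

Neural networks for sets, graphs, images and particle systems are usually designed to respect a group of permutations. A common design computes a fixed list of invariant features and passes it to an unconstrained network. The length of the list is the embedding dimension, and the design is economical only if this grows moderately with the size of the input. When the network is used to solve a differential equation, the features must also allow the derivatives of the target to be approximated.

Which symmetries admit a short list of this kind? For the full symmetric group, Ganguly, Tran and Sarkar \cite{GTS} showed that the Deep Sets ansatz \cite{Zaheer} with $\binom{n+d}{d}$ features works for derivatives of all orders. Their approximation theorem holds for every subgroup $G\le\calS_n$, so one may hope for a polynomial embedding dimension in similar generality. In this paper we show that, among transitive groups, it exists only for bounded modifications of the symmetric group.

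\subsection{Background}

Throughout, $n\ge2$, the dimension $d\ge1$ is fixed, $[n]=\{1,\dots,n\}$, and logarithms have base $2$. The set $\Omega\subset\R^d$ is compact with nonempty interior. A group $G\le\calS_n$ acts on $(\R^d)^n$ by permuting the $n$ points.

\begin{definition}[Embedding dimension]
Let $M_k(G,d)$ be the least $M$ for which some $G$-invariant $\calC^k$ map $\Phi:\Omega^n\to\R^M$ has the following property: for every $G$-invariant $f\in\calC^k(\Omega^n)$ and every $\epsilon>0$, there is $\rho\in\calC^k(\R^M)$ with $\|f-\rho\circ\Phi\|_{\calC^k}<\epsilon$.
\end{definition}

As in \cite{GTS}, the inner map $\Phi$ does not depend on the target. We do not require it to be a polynomial or a sum.

\begin{definition}[Number of generators]
Let $\mu_d(G)$ be the minimum number of generators of the algebra of $G$-invariant polynomials on $(\R^d)^n$.
\end{definition}

\begin{theorem}[\cite{GTS}]\label{thm:GTS}
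For all $G\le\calS_n$ and all $k$, the $G$-invariant polynomials are dense in the $G$-invariant functions in $\calC^k(\Omega^n)$. Moreover, $M_k(\calS_n,d)\le\binom{n+d}{d}$.
\end{theorem}

Proposition~\ref{prop:embed} shows that $M_k(G,d)\le\mu_d(G)$, with equality for $k\ge n^2$. Thus $\mu_d(G)$ is the best embedding dimension that is independent of $k$. Derivatives are essential here. For $k=0$ it is enough to separate orbits, and $2nd+1$ features do this for every $G$ \cite{DG}. The lower bounds known for Deep Sets without derivatives are accordingly linear: $n$ for $d=1$ \cite{Wagstaff}, and $d(n-1)$ in general \cite{SNS}. These two bounds even allow the inner function to depend on the target.

The number $\mu_d(G)$ is classical. The Chevalley--Shephard--Todd theorem decides when it equals $nd$, and work of Kac and Watanabe \cite{KW} and Gordeev \cite{Gordeev} restricts the groups whose invariants have few relations. Superpolynomial lower bounds are known for particular families, notably cyclic groups \cite{Kac,DEN}. We know of no earlier bound of this kind for all primitive groups, and no earlier description of the groups with polynomial growth.

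Several of our tools have precedents. Passing to stabilizers to bound the number of generators goes back to Kac \cite{Kac}, and comparing invariants with products by a dimension count appears in Howe \cite{Howe}. The closest analogue of our classification is that of Falque and Thi\'ery \cite{FT}, for infinite permutation groups with polynomially many orbits on subsets. The groups $H_F$ in Lemma~\ref{lem:wreath} are modelled on their towers.

\subsection{Our contributions}

We need two more definitions.

\begin{definition}[Alternating step]
A transitive group $G\le\calS_n$ has an \emph{alternating step of type $(a,m,b)$}, where $n=amb$, if it preserves a partition into $b$ large blocks and a refinement into $mb$ small blocks, and the stabilizer of a large block induces a group containing $\calA_m$ on its $m$ small blocks. Let $m(G)\ge1$ be the largest such $m$.
\end{definition}

\begin{definition}[Wreath group]\label{def:wreath}
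Let $H$ be a permutation group on a set $B$, possibly intransitive. We call $W=(H\wr\calS_m)^t$, acting on $B\times[m]\times[t]$, a \emph{wreath group} of \emph{width} $|B|t$. Its \emph{strips} are the $t$ copies of $B\times[m]$, and its \emph{fibres} are the $mt$ copies of $B$.

If $T$ is a conjugacy class of transpositions in a permutation group $P$, then $P$ acts on $\Delta_T=\prod_{(i\,j)\in T,\ i<j}(x_i-x_j)$ by a character $\varepsilon_T:P\to\{\pm1\}$. Let $\Lambda_1(P)$ be the group generated by these characters, and let $\Lambda_d(P)$ be trivial for $d\ge2$. Write $P_{(d)}$ for the common kernel of $\Lambda_d(P)$.
\end{definition}

For example, $(\calS_n)_{(1)}=\calA_n$, and $P_{(d)}=P$ whenever $d\ge2$. Our results are the following.

\begin{enumerate}[label=(\Roman*)]
\item A family of transitive groups satisfies $\mu_d(G)\le n^{O(1)}$ if and only if each member has a normal subgroup $W_{(d)}$ of bounded index, where $W$ is a wreath group of bounded width (Theorem~\ref{thm:class}).
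\item If $G$ is primitive and does not contain $\calA_n$, or if $G$ is transitive and $\log|G|=n^{o(1)}$, then $\mu_d(G)\ge n^{(1-o(1))\log n}$ (Theorem~\ref{thm:prim}). The exponent is asymptotically optimal in the second case. In the first case it is optimal up to a factor $O(\log\log n)$.
\item For $0<\gamma<1/3$, every transitive group satisfies $\mu_d(G)\ge n^{c_\gamma(\log(n/m(G)))^\gamma}$ with $c_\gamma>0$ (Theorem~\ref{thm:trans}).
\end{enumerate}

In particular, the polynomial bound of \cite{GTS} fails for translations of every finite group, for graphs under relabelling of vertices, and for $a\times b$ matrices under row and column permutations when $\min(a,b)\to\infty$. The classification of finite simple groups enters the proofs only through Mar\'oti's theorem.

\subsection{Structure of the paper}

Section~\ref{sec:embed} relates embedding dimensions to generators and proves two basic lemmas. Section~\ref{sec:bounds} proves (II) and (III). Section~\ref{sec:class} proves (I), and Table~\ref{tab} collects the bounds. The published results that we use are stated in Appendices~\ref{app:inv} and~\ref{app:perm}.

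\section{Embedding dimensions of $G$-invariant functions}\label{sec:embed}

\subsection{Notation}

In a ring of invariants, $\mm$ denotes the ideal of elements with zero constant term. The minimum number of generators is $\dim\mm/\mm^2$. It is the same over $\R$ and $\C$, so after Proposition~\ref{prop:embed} we work over $\C$. It is at least the Krull dimension, so $\mu_d(G)\ge n$. We write $G'$ for the commutator subgroup of $G$, and $\fix(g)$ for the number of fixed points of $g$.

\subsection{Embedding dimension via generators}

\begin{proposition}\label{prop:embed}
For all $k$ we have $M_k(G,d)\le\mu_d(G)$. Equality holds if $k\ge n^2$.
\end{proposition}

\begin{proof}
For the inequality, take a generating set as $\Phi$ and apply Theorem~\ref{thm:GTS}.

Now let $k\ge n^2$, and translate $\Omega$ so that $0$ is an interior point. For an invariant function $f$, let $\pi(f)\in\mm/\mm^2$ be the class of the Taylor polynomial of $f-f(0)$ of order $k$ at $0$. The linear map $\pi$ is continuous in the $\calC^k$ norm, and it is surjective by (A2). The Taylor polynomial of $\rho\circ\Phi$ is a truncated polynomial in those of the functions $\Phi_i-\Phi_i(0)$. Hence $\pi(\rho\circ\Phi)$ lies in the span of $\pi(\Phi_1),\dots,\pi(\Phi_M)$. Density forces this span to be all of $\mm/\mm^2$.
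\end{proof}

\subsection{Minors and cycles of blocks}

A \emph{minor} of a permutation group is a group obtained from it by repeating the following operations:
\begin{enumerate}[label=(\roman*),nosep]
\item pass to the subgroup stabilizing every part of some partition;
\item pass to the group induced on an invariant subset;
\item pass to the group induced on the blocks of an invariant partition.
\end{enumerate}

\begin{lemma}\label{lem:minor}
If $L$ is a minor of $G$, then $\mu_d(L)\le\mu_d(G)$. Also $\mu_1(G)\le\mu_d(G)$.
\end{lemma}

\begin{proof}
By averaging, restriction to a $G$-stable subspace is surjective on invariants. This handles (ii), (iii) and the last assertion. For (iii), use the vectors that are constant on blocks.

In (i), $L$ is the stabilizer of a point $x\in(\C^d)^n$. Let $\mm$ be its ideal of invariants, and choose $N$ so that its homogeneous invariants of degree at least $N$ lie in $\mm^2$. Given $p\in\mm$, choose a polynomial $F_0$ with $F_0(x+y)=p(y)+O(|y|^N)$ that vanishes to order $N$ at the other points of $Gx$. Then $F=|L|^{-1}\sum_{g\in G}F_0\circ g$ is $G$-invariant, and $F(x+y)\equiv p(y)$ modulo $\mm^2$. Consequently, if $F_1,\dots,F_M$ generate the $G$-invariants, then the polynomials $F_i(x+y)-F_i(x)$ span $\mm/\mm^2$.
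\end{proof}

The next lemma makes no assumption on the action inside the blocks.

\begin{lemma}[Cycles of blocks]\label{lem:cycle}
Suppose that $G$ preserves a partition, and that some $g\in G$ cyclically permutes $q$ of its blocks, each of size $a$. Then
\[
\mu_1(G)\ge\binom{a+q-1}{q}.
\]
\end{lemma}

\begin{proof}
After passing to a minor, we may assume that these blocks $B_0,\dots,B_{q-1}$ are the only ones. The cycles of $g$ have lengths $q\ell_i$, where $\sum_i\ell_i=a$. Label the points by pairs $(i,u)$ with $u\in\mathbb Z/q\ell_i$, so that $g$ adds $1$ to $u$ and $(i,u)\in B_{u\bmod q}$. Choose distinct $c_i\in\C$, and put
\[
x^0_{i,u}=c_i,\qquad P(Z)=\prod_i(Z-c_i)^{\ell_i}.
\]
Let $U$ be the $a$-dimensional space of polynomials in $Z$ of degree less than $a$. A homogeneous form $\phi$ of degree $q$ on $U$ defines the invariant
\[
F_\phi(x)=\sum_{j=0}^{q-1}\phi\Big(\prod_{v\in B_j}(Z-x_v)-P(Z)\Big).
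\]
It belongs to the ideal $\mathfrak n$ of invariants vanishing at $x^0$. Since $\dim\mathfrak n/\mathfrak n^2\le\mu_1(G)$, it suffices to prove that $F_\phi\in\mathfrak n^2$ implies $\phi=0$.

Take $Q\in U$ with $Q(c_i)\ne0$ for all $i$. The function $-P/Q$ has a zero of order $\ell_i$ at $c_i$. Hence there is an injective holomorphic germ $f_i$ with $f_i(0)=c_i$ and $-(P/Q)(f_i(z))=z^{\ell_i}$. For $\tau$ in a suitable left half-plane, define
\[
x_{i,u}(\tau)=f_i\Big(\exp\frac{\tau+2\pi\sqrt{-1}\,u/q}{\ell_i}\Big).
\]
Adding $2\pi\sqrt{-1}/q$ to $\tau$ permutes these coordinates by $g$, and $x(\tau)\to x^0$ as $\operatorname{Re}\tau\to-\infty$. For $F\in\mathfrak n$, it follows that $F(x(\tau))$ is a holomorphic function of $e^{q\tau}$ that vanishes at $0$. Every element of $\mathfrak n^2$ is therefore $O(|e^{2q\tau}|)$ along $x(\tau)$.

On the other hand, the coordinates of $x(\tau)$ in $B_j$ are the $a$ distinct roots of the monic polynomial $P+\zeta^je^\tau Q$, where $\zeta=e^{2\pi\sqrt{-1}/q}$. Thus $F_\phi(x(\tau))=qe^{q\tau}\phi(Q)$. If $F_\phi\in\mathfrak n^2$, then $\phi(Q)=0$ for a dense set of $Q$, so $\phi=0$.
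\end{proof}

\section{Bounds for the minimum number of generators}\label{sec:bounds}

By Lemma~\ref{lem:minor}, it is enough to prove the lower bounds of this section for $d=1$. For a transitive group, let $h_j$ be the dimension of the invariants of degree $j$, and let $\nu_j$ be the dimension of $\mm/\mm^2$ in degree $j$. Then
\begin{equation}\label{eq:products}
\nu_\ell\ge h_\ell-\sum_{1\le j\le\ell/2}h_jh_{\ell-j}.
\end{equation}
Let $o_j$ be the number of orbits on ordered $j$-tuples, with repetitions allowed. Since $h_j$ counts orbits of monomials, and by Burnside's lemma,
\begin{equation}\label{eq:moments}
o_j/j!\le h_j\le o_j,\qquad o_j=\E\,\fix(g)^j,\qquad o_0=o_1=1,
\end{equation}
where $g$ is uniform in the group. By the Cauchy--Schwarz inequality, the sequence $(o_j)$ is log-convex.

\subsection{Primitive groups and groups of small order}

\begin{theorem}\label{thm:prim}
As $n\to\infty$, we have $\mu_d(G)\ge n^{(1-o(1))\log n}$ in each of the following cases:
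\begin{enumerate}[label=(\alph*),nosep]
\item $G\le\calS_n$ is transitive and $\log|G|=n^{o(1)}$;
\item $G\le\calS_n$ is primitive and does not contain $\calA_n$.
\end{enumerate}
There are infinitely many groups as in (a) with $\mu_d(G)\le n^{(1+o(1))\log n}$, and infinitely many as in (b) with $\mu_d(G)\le n^{O(\log n\log\log n)}$.
\end{theorem}

The proof rests on a dichotomy. If there are many invariants of degree about $\log n$, then products cannot account for them. If there are few, then the generators of higher degree must account for the growth of the Hilbert series.

\begin{lemma}\label{lem:small}
Fix $0<\epsilon<1/10$, and let $n$ be sufficiently large. If $G\le\calS_n$ is transitive and $\log|G|\le n^\epsilon$, then $\log\mu_1(G)\ge(1-5\epsilon)\log^2n$.
\end{lemma}

\begin{proof}
Put
\[
\ell=\lfloor(1-3\epsilon)\log n\rfloor,\qquad R=\max\{n^{1-2\epsilon},\,o_\ell^{1/(\ell-1)}\}.
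\]
Log-convexity and $o_1=1$ give $o_j\le R^{j-1}$ for $1\le j\le\ell$. We claim that
\begin{equation}\label{eq:hj}
h_j\le2R^{j-1}/j!\qquad(1\le j\le\ell).
\end{equation}
For $j\le2$ this follows from \eqref{eq:moments}. For $j\ge3$ we use Molien's formula
\begin{equation}\label{eq:molien}
\sum_jh_jz^j=\E\exp\Big(\sum_{i\ge1}\fix(g^i)\frac{z^i}{i}\Big).
\end{equation}
Since $\fix(g^i)\le n^{i/2}$ for $i\ge2$, this series is bounded coefficientwise by $\E\,e^{z\fix(g)}/(1-\sqrt n\,z)$. With $\theta=\ell\sqrt n/R$, we obtain
\[
h_j\le\sum_{i=0}^j\frac{o_i}{i!}n^{(j-i)/2}
\le\frac{R^{j-1}}{j!}\Big(R\theta^j+\sum_{i=1}^j\theta^{j-i}\Big).
\]
Both $\theta$ and $R\theta^3$ tend to $0$, because $R\ge n^{4/5}$. This proves \eqref{eq:hj}.

Suppose first that $o_\ell=R^{\ell-1}$. Since $2^{\ell+3}\le R$, equations \eqref{eq:products}--\eqref{eq:hj} give
\[
\mu_1(G)\ge\nu_\ell\ge\frac{R^{\ell-1}-2^{\ell+2}R^{\ell-2}}{\ell!}\ge\frac{n^{(1-2\epsilon)(\ell-1)}}{2\,\ell!},
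\]
which is enough.

Otherwise $R=n^{1-2\epsilon}$. Put $z=2n^{\epsilon-1}$ and $u=\sum_j\nu_jz^j$. Products of generators span the invariants, so $\sum_jh_jz^j\le\sum_{i\ge0}u^i$. The identity element alone contributes at least $e^{nz}/|G|\ge2$ to \eqref{eq:molien}. Hence $u\ge1/2$. As $Rz\le1$, inequality \eqref{eq:hj} gives
\[
\sum_{j\le\ell}\nu_jz^j\le\frac2R(e^{Rz}-1)\le4z\le\frac14.
\]
The remaining terms of $u$ sum to at most $\mu_1(G)z^\ell$. Therefore $\mu_1(G)\ge z^{-\ell}/4$, which is again enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prim}]
Lemma~\ref{lem:small} proves (a). By (a) and Mar\'oti's theorem (B1), to prove (b) we may assume that
\[
\calA_m^r\le G\le\calS_m\wr\calS_r
\]
acts on $r$-tuples of $s$-subsets of $[m]$, where $s\le m/2$ and $(r,s)\ne(1,1)$. Both $r$ and $s$ are at most $\log n$. If $m\le\log^3n$, then (a) applies.

Otherwise choose an odd $q\in[m/4,m/3]$ and disjoint sets $I,J\subset[m]$ of sizes $q$ and $q+1$. Embed $I\times J$ in the permutation domain as follows. If $s\ge2$, send $(i,j)$ to the tuple with first entry $\{i,j\}\cup T$, where $T$ is a fixed $(s-2)$-set disjoint from $I\cup J$. If $s=1$, use $i$ and $j$ as the first two entries. In both cases keep all other entries fixed.

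Call two tuples adjacent if they differ in exactly one entry and their two sets there share $s-1$ elements. The group $G$ preserves adjacency. Within $I\times J$, the cliques of size $q+1$ are exactly the sets $\{i\}\times J$. These are therefore blocks for the stabilizer of $I\times J$. A $q$-cycle on $I$ in the first factor $\calA_m$ permutes them cyclically. Lemmas~\ref{lem:minor} and~\ref{lem:cycle} give $\mu_1(G)\ge\binom{2q}{q}\ge2^{m/4}$, which proves (b).

For the examples we use (A3). The regular action of $\F_2^r$ has $n=2^r$ and $\mu_d\le(dn+1)^{r+1}$.

For a primitive example, let $r=2^s$ with $s\ge1$, and let $V=\F_3^r$ have basis $(e_u)_{u\in\F_2^s}$. Let $E$ be generated by all maps $e_u\mapsto e_{u+v}$ and $e_u\mapsto(-1)^{u\cdot v}e_u$. A subspace stable under the maps of the second kind is spanned by basis vectors. The maps of the first kind permute these vectors transitively. Thus $E$ is irreducible, and $G=V\rtimes E$ is primitive of degree $n=3^r$. It has a normal series with factors $\F_3^r$, $\F_2$ and $\F_2^{2s}$. Hence $\mu_d(G)\le(dn+1)^{2(2r+1)(2s+1)}$.
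\end{proof}

\subsection{General transitive groups}

\begin{theorem}\label{thm:trans}
For each $0<\gamma<1/3$ there is $c_\gamma>0$ such that every transitive $G\le\calS_n$ satisfies
\[
\log\mu_d(G)\ge c_\gamma\log n\,\Big(\log\frac{n}{m(G)}\Big)^\gamma.
\]
\end{theorem}

Lemma~\ref{lem:small} does not suffice here, since even a solvable transitive group can have exponential order. Long cycles are covered by Lemma~\ref{lem:cycle}. We now show that the absence of long cycles also forces many generators.

\begin{lemma}[Short cycles]\label{lem:short}
Fix $0<\gamma<1/3$. Let $K$ be transitive of sufficiently large degree $b$, and put $q=\lceil(\log b)^\gamma\rceil$. If no element of $K$ has a cycle longer than $q$, then $\nu_{q^2}\ge b^{q-1}$.
\end{lemma}

\begin{proof}
We first show that $o_q\ge b$, by the count that underlies Parker's lemma \cite{Cameron}. The number of points on $j$-cycles of $g$ equals the number of tuples $v=(v_1,\dots,v_j)$ of distinct points with $gv=(v_2,\dots,v_j,v_1)$. For a fixed $v$, this event has probability at most $1/|Kv|$. The expected number of such points is therefore at most the number of orbits on $j$-tuples of distinct points. Sum over $j\le q$, and extend each tuple to length $q$ by repeating its last entry. This gives $b\le o_q$.

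Put $A=b^{1/q}$ and $\ell=q^2$. Log-convexity gives $o_\ell\ge A^\ell=b^q$ and
\[
o_jo_{\ell-j}\le o_1o_{\ell-1}\le o_\ell/A\qquad(1\le j<\ell).
\]
Since $q^3\log q=o(\log b)$, we have $A\ge\ell\cdot\ell!$. By \eqref{eq:products} and \eqref{eq:moments},
\[
\nu_\ell\ge o_\ell\Big(\frac1{\ell!}-\frac{\ell}{2A}\Big)\ge\frac{b^q}{2\,\ell!}\ge b^{q-1}.\qedhere
\]
\end{proof}

\begin{lemma}[Strips]\label{lem:strips}
Let $G$ have an alternating step of type $(a,m,b)$ with $m\ge7$. Let $K$ be the group induced on the large blocks, and suppose that no element of $K$ has a cycle longer than $m/2$. Then:
\begin{enumerate}[label=(\alph*),nosep]
\item $G$ preserves a partition into $t\le b$ strips and a refinement with $m$ fibres in each strip, and the group induced on the fibres contains $\calA_m^t$;
\item $\mu_1(G)\ge\mu_{m-2}(K)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By passing to the action on small blocks, we may assume that $a=1$. Let $N$ be the kernel of $G\to K$. By Bertrand's postulate there is a prime $p\in(m/2,m]$, and $p$ does not divide $|K|$. If $g$ induces a $p$-cycle on a block, then $g^{|K|}\in N$ acts nontrivially on that block. The group induced there by $N$ is a nontrivial normal subgroup of $\calA_m$ or $\calS_m$, so it contains $\calA_m$.

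Thus $N'\le\calA_m^b$ projects onto each factor. By (B2), we can group the blocks into $t$ strips and label each block by $[m]$ so that $N'=\calA_m^t$, where each factor permutes the labels simultaneously in all blocks of one strip. Let a fibre consist of the points of one strip with a given label. The strips are the supports of the simple factors of $N'$. The fibres are the classes of points with equal stabilizers in $N'$. Since $N'$ is normal, $G$ permutes both, and (a) follows.

Every $g\in G$ can be multiplied by an element of $N'$ so that it preserves each of the labels $1,\dots,m-2$. The subgroup preserving these labels therefore maps onto $K$. On the points carrying them, it acts as $K$ does on $m-2$ copies of the set of blocks. Lemma~\ref{lem:minor} gives (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trans}]
Since $\mu_1(G)\ge n$, we may assume that $n/m(G)$ is large. Choose a maximal chain of $G$-invariant partitions.

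Suppose first that some member has block size $a\in[n^{1/3},n^{2/3}]$. Put $b=n/a$ and $q=\lceil(\log b)^\gamma\rceil$. If some element has a cycle of more than $q$ blocks, Lemma~\ref{lem:cycle} gives $\mu_1(G)\ge(a/q)^q$. Otherwise Lemmas~\ref{lem:minor} and~\ref{lem:short} give $\mu_1(G)\ge b^{q-1}$. Either bound suffices.

In the remaining case, two consecutive members have block sizes $a<n^{1/3}$ and $am>n^{2/3}$, so $m>n^{1/3}$. The stabilizer of a large block induces a primitive group on its $m$ small blocks, and this group is a minor of $G$. If it does not contain $\calA_m$, then Theorem~\ref{thm:prim} finishes the proof.

We are left with an alternating step of type $(a,m,b)$, where $ab\ge n/m(G)$. Put $q=\lceil(\log\max(a,b))^\gamma\rceil$. It suffices to prove that
\begin{equation}\label{eq:goal}
\mu_1(G)\ge\binom{m+q-3}{q},
\end{equation}
because the right side is at least $((m-2)/q)^q$.

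If $a\ge b$, take an element that cyclically permutes $m'$ small blocks, where $m'\in\{m-1,m\}$ is odd. Lemma~\ref{lem:cycle} gives $\mu_1(G)\ge\binom{m'+a-1}{a-1}$. This implies \eqref{eq:goal}, since $a-1\ge q$.

If $b>a$, let $K$ be the group induced on the large blocks. A cycle longer than $q$ in $K$ gives \eqref{eq:goal} by Lemma~\ref{lem:cycle}. Otherwise Lemma~\ref{lem:short} provides a homogeneous $K$-invariant $F\notin\mm^2$ of degree $q^2$. Polarize it by writing
\[
F(\lambda_1y_1+\dots+\lambda_{m-2}y_{m-2})=\sum_{|\alpha|=q^2}\lambda^\alpha F_\alpha(y_1,\dots,y_{m-2}).
\]
Each $F_\alpha(x,\dots,x)$ is a nonzero multiple of $F(x)$, so no $F_\alpha$ lies in $\mm^2$. The $F_\alpha$ have distinct multidegrees, so they are independent modulo $\mm^2$. Hence $\mu_{m-2}(K)\ge\binom{m+q^2-3}{q^2}$, and Lemma~\ref{lem:strips}(b) gives \eqref{eq:goal}.
\end{proof}

\section{Groups with polynomial embedding dimension}\label{sec:class}

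\begin{theorem}[Classification]\label{thm:class}
Fix $d\ge1$. For a family of transitive groups $G\le\calS_n$, with $n$ varying, the following are equivalent.
\begin{enumerate}[label=(\alph*),nosep]
\item There is a constant $c$ such that $\mu_d(G)\le n^c$ for every member $G$.
\item There is a constant $c'$ such that every member $G$ has a normal subgroup $W_{(d)}$ of index at most $c'$, where $W$ is a wreath group on $[n]$ of width at most $c'$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:trans} reduces the problem to groups with $n/m(G)$ bounded. We show that such a group contains the commutator subgroup of a wreath group. It then remains to decide which characters of the wreath group can be trivial on its intersection with $G$.

\subsection{Groups with a large alternating step}

\begin{lemma}\label{lem:wreath}
For every $c_0$ there is $c_1$ with the following property. Let $G$ have an alternating step of type $(a,m,b)$, where $ab\le c_0$ and $m$ is sufficiently large. Then there is a wreath group $W=(H\wr\calS_m)^t$ on $[n]$, of width $ab$, such that:
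\begin{enumerate}[label=(\alph*),nosep]
\item every element of $G$ that fixes pointwise at least $c_1$ fibres in each strip lies in $W$;
\item $W'\le G$;
\item $G$ normalizes $W$, and $[G:W']\le c_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take the strips and fibres of Lemma~\ref{lem:strips}. By transitivity, all fibres have size $w=ab/t$. Fix an odd prime $p>c_0$. A \emph{local cycle} is an element of $G$ of order $p$ that cyclically permutes $p$ fibres of one strip and fixes every other point. Every $p$-cycle of fibres in a strip is induced by a local cycle. Indeed, take any lift to $G$ and raise it to a power that is divisible by $w!$ and congruent to $1$ modulo $p$.

For a fibre $F$, consider the elements $h\in G$ that stabilize $F$ and fix pointwise some $p-1$ other fibres of its strip. Let $H_F$ be the set of their restrictions $h_F$ to $F$, extended by the identity elsewhere. Given such an $h$, let $g$ be a local cycle on $F$ and those $p-1$ fibres. Then
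\begin{equation}\label{eq:comm}
hgh^{-1}g^{-1}=h_F\cdot gh_F^{-1}g^{-1}.
\end{equation}
This element of $G$ agrees with $h$ on $F$ and is supported on $F\cup gF$. Applying the same construction to it, we can replace $gF$ by any prescribed fibre $F'\ne F$ of the strip. Thus $H_F$ consists exactly of the restrictions of those elements of $G$ that stabilize $F$ and are supported on $F\cup F'$. In particular, it is a group. By its definition, $gH_Fg^{-1}=H_{gF}$ for all $g\in G$.

In a strip with fibres $F_1,\dots,F_m$, put $g_1=1$, and for $j\ge2$ choose a local cycle $g_j$ with $g_jF_1=F_j$. Identify $F_j$ with $F_1$ through $g_j$, and put $H=H_{F_1}$. This defines $H\wr\calS_m$ on the strip. The groups $H$ of different strips are conjugate in $G$, so the product over all strips is a wreath group $W$.

(a) Let $g\in G$ fix $3p$ fibres pointwise in each strip, and suppose that $gF_j=F_{j'}$. Then $g_{j'}^{-1}gg_j$ stabilizes $F_1$ and fixes at least $p-1$ other fibres of that strip pointwise. Its restriction to $F_1$ therefore lies in $H$. Hence $g\in W$. In particular, all local cycles lie in $W$.

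(b) We work in one strip. Each $h\in H$ is the restriction of an element of $G$ supported on $F_1\cup F'$, where $F'$ lies outside the support of $g_j$. By \eqref{eq:comm}, $G$ contains the element $u_j(h)$ that acts as $h$ on $F_1$, as $h^{-1}$ on $F_j$, and trivially elsewhere. The commutators $[u_2(h),u_3(h')]$ generate $H'$ on $F_1$. Conjugating by the $g_j$ shows that $(H')^m\le G$. Together with the $u_j(h)$, this subgroup generates
\[
D=\{(h_1,\dots,h_m)\in H^m:h_1\cdots h_m\in H'\}.
\]
The natural map $H\wr\calS_m\to H/H'\times\{\pm1\}$ has kernel $D\rtimes\calA_m$. The local cycles of the strip lie in this kernel, since $p$ does not divide $2|H|$, and their images generate $\calA_m$. So $G$ contains the kernel, and hence $W'\le G$.

(c) Conjugation by $G$ permutes the groups $H_F$ and the local cycles. Thus $G$ normalizes the group $(H\wr\calA_m)^t$ that they generate. Let $\sigma,\sigma'$ be disjoint transpositions in one factor $\calS_m$, and let $g\in G$. Then $g\sigma g^{-1}$ is the restriction of $g\sigma\sigma'g^{-1}\in W$ to two fibres that the latter exchanges. It therefore lies in $W$, and so $G$ normalizes $W$.

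Choose $3p$ fibres in each strip. Let $G_0\ge G_1\ge G_2$ be the subgroups of $G$ that stabilize every strip, stabilize every chosen fibre, and fix every chosen fibre pointwise, respectively. Then $G_0=W'G_1$, because $\calA_m^t\le W'$, and $G_2\le W$ by (a). Consequently
\[
[G:W']\le[G:G_0]\,[G_1:G_2]\,[W:W']\le t!\,(w!)^{3pt}(2\,w!)^t.
\]
This is bounded in terms of $c_0$.
\end{proof}

\subsection{Semi-invariants and the proof of the classification}

For a linear character $\chi$ of a permutation group $P$, let $M_\chi$ be the space of polynomials that transform by $\chi$. It is a module over the invariants $M_1$. The antisymmetric polynomials studied in \cite{GTS} are the basic example.

\begin{lemma}\label{lem:semi}
Let $\Lambda$ be a group of linear characters of $P$ with $\Lambda\not\subseteq\Lambda_d(P)$. Let
\[
L_s=\{(g_1,\dots,g_s)\in P^s:\chi(g_1\cdots g_s)=1\text{ for all }\chi\in\Lambda\}
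\]
act on $s$ copies of the domain of $P$. Then $\mu_d(L_s)\ge2^{\lfloor\kappa s\rfloor}$, where $\kappa>0$ depends only on $P$ and $d$.
\end{lemma}

\begin{proof}
We first show that $M_\chi$ needs at least two generators if $\chi\notin\Lambda_d(P)$. At any point with trivial stabilizer, interpolation and averaging give an element of $M_\chi$ that does not vanish. So if $M_\chi=M_1f$, the zeros of $f$ lie in the fixed spaces of nonidentity elements. Such a space is a hyperplane only if $d=1$ and the element is a transposition. Hence $f$ is constant when $d\ge2$. When $d=1$, it is a constant times a product of forms $x_i-x_j$ with $(i\,j)\in P$, and semi-invariance makes the exponents constant on conjugacy classes. In both cases $\chi\in\Lambda_d(P)$.

The invariant ring of $L_s$ is $\bigoplus_{\chi\in\Lambda}M_\chi^{\otimes s}$. Let $\delta(\chi)$ be the least degree occurring in $M_\chi$, and choose $\chi\in\Lambda\setminus\Lambda_d(P)$ with $\delta=\delta(\chi)$ minimal. Suppose that $\chi=\chi_1\chi_2$ with $\chi_1,\chi_2\in\Lambda$ both nontrivial. One of them lies outside $\Lambda_d(P)$, so $\delta(\chi_1)+\delta(\chi_2)\ge\delta+1$. In degrees below $s(\delta+1)$, the $\chi$-component of $\mm/\mm^2$ therefore agrees with
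\[
\big(M_\chi/(M_1)_+M_\chi\big)^{\otimes s}.
\]
Choose independent homogeneous classes $f,f'$ in $M_\chi/(M_1)_+M_\chi$, of degrees $\delta$ and $\delta+e$, and put $j=\lfloor s/(e+2)\rfloor$. The tensors with $j$ factors $f'$ and $s-j$ factors $f$ are independent and have degree below $s(\delta+1)$. There are $\binom sj\ge2^j$ of them. Since $P$ has finitely many characters, $e$ is bounded in terms of $P$ and $d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
Assume (a). By Theorem~\ref{thm:trans}, $n/m(G)$ is bounded. Groups of bounded degree satisfy (b) with $W$ trivial, so we may assume that $m=m(G)$ is large and apply Lemma~\ref{lem:wreath}. Since $W'\le G$, the group $G\cap W$ is the common kernel of a group $\Lambda$ of linear characters of $W$.

Put $s=\lfloor(m-c_1)/2\rfloor$ and $P=(H\wr\calS_2)^t$. Choosing $s$ disjoint pairs of fibres in each strip embeds $P^s$ in $W$. The $s$ embeddings of $P$ are conjugate in $W$, and the conjugates of $P$ generate $W$. Thus a linear character of $W$ has the same restriction to each copy of $P$, and is determined by that restriction.

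Consider the subgroup of $G$ that stabilizes the union of each chosen pair and fixes all other points. By Lemma~\ref{lem:wreath}(a), it equals $G\cap P^s$. This is the group $L_s$ of Lemma~\ref{lem:semi} for $\Lambda|_P$, and it is a minor of $G$. There are boundedly many possibilities for $P$, and $s$ is at least a constant multiple of $n$. For large $n$, assumption (a) therefore forces $\Lambda|_P\subseteq\Lambda_d(P)$.

Every character in $\Lambda_d(P)$ is the restriction of one in $\Lambda_d(W)$. This needs checking only for $d=1$. If the fibres are single points, the characters $\varepsilon_T$ of both groups are the signs of the $t$ factors. Otherwise each transposition lies inside a fibre. The characters $\varepsilon_T$ of both groups then have the form $(h_1,h_2,\dots;\sigma)\mapsto\prod_j\varepsilon_{T_0}(h_j)$ on one factor, where $T_0$ is a class of transpositions in $H$. We conclude that $\Lambda\subseteq\Lambda_d(W)$, that is, $W_{(d)}\le G$. The group $W_{(d)}$ contains $W'$ and is preserved by the normalizer of $W$ in $\calS_n$. Lemma~\ref{lem:wreath}(c) now gives (b).

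Conversely, assume (b), and put $e=\mu_d(H)$, which is bounded. The invariants of $H\wr\calS_m$ are the totally symmetric polynomials in $m$ vectors, each formed by the $e$ generators of one fibre. By (A1), $\mu_d(W)\le t\binom{m+e}{e}$.

If $d=1$, we must also pass to $W_{(1)}$. A transposition $\sigma\in W$ has $\varepsilon_T(\sigma)=-1$ exactly when $\sigma\in T$, as the order of vanishing of $\Delta_T$ on its hyperplane shows. So a polynomial that transforms by a product of distinct characters $\varepsilon_T$ is divisible by the product of the corresponding $\Delta_T$, and the quotient is $W$-invariant. Hence the $W$-invariants and the $\Delta_T$ generate the $W_{(1)}$-invariants, and $\mu_1(W_{(1)})\le\mu_1(W)+n^2$.

In all cases $\mu_d(W_{(d)})\le n^{O(1)}$. Choose a $G$-stable graded complement to $\mm^2$ in the ideal $\mm$ of $W_{(d)}$-invariants. The $G$-invariants are a quotient of the $G/W_{(d)}$-invariants of its symmetric algebra. Noether's bound in (A3) gives $\mu_d(G)\le(\mu_d(W_{(d)})+1)^{c'}$, which proves (a).
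\end{proof}

\begin{remark}
Lemma~\ref{lem:semi} with $P=\calS_2$ shows that $\mu_d(\calA_n)$ is at least exponential for $d\ge2$. In these dimensions, $\calS_n$ is thus the only primitive exception to the bound of Theorem~\ref{thm:prim}. We do not know whether Theorem~\ref{thm:trans} holds with $\gamma=1$. The groups $\F_2^r$ show that no larger exponent is possible.
\end{remark}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcc}
\multicolumn{3}{c}{Summary of Results}\\\hline
Class of transitive groups & Lower bound & Upper bound\\\hline
As in Theorem~\ref{thm:class}(b) & $n$ & $n^{O(1)}$\\
$\log|G|=n^{o(1)}$ & $n^{(1-o(1))\log n}$ & $n^{(1+o(1))\log n}\ {}^\dagger$\\
Primitive, not containing $\calA_n$ & $n^{(1-o(1))\log n}$ & $n^{O(\log n\log\log n)}\ {}^\dagger$\\
Solvable, so that $m(G)\le4$ & $n^{(\log n)^{1/3-o(1)}}$ & $n^{(1+o(1))\log n}\ {}^\dagger$\\\hline
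\end{tabular}
\caption{Bounds on $\mu_d(G)$ for fixed $d$. The lower bounds hold for every group in the class. $^\dagger$These upper bounds hold for an infinite family in the class.}
\label{tab}
\end{table}

\appendix

\section{Necessary background from invariant theory}\label{app:inv}

\begin{enumerate}[label=(A\arabic*)]
\item The totally symmetric polynomials in $m$ vectors of length $e$ are generated by the power sums of degree at most $m$. Hence $\mu_e(\calS_m)\le\binom{m+e}{e}$; see \cite[Section~3.1]{GTS}.

\item Every homogeneous polynomial on $(\R^d)^n$ of degree greater than $\binom n2$ lies in the ideal generated by the totally symmetric polynomials with zero constant term \cite[Appendix~B]{GTS}. By (A1) and averaging over $G\le\calS_n$, every homogeneous $G$-invariant of degree greater than $n^2$ lies in $\mm^2$.

\item Let $\beta(G)$ be the least integer such that the invariants of every complex representation of the finite group $G$ are generated in degrees at most $\beta(G)$. In $N$ variables, at most $(N+1)^{\beta(G)}$ generators are then needed. Noether's bound is $\beta(G)\le|G|$. If $L$ is normal in $G$, then $\beta(G)\le\beta(L)\beta(G/L)$ \cite{Schmid}. For a prime $p$, we have $\beta(\F_p^r)=r(p-1)+1$ \cite{Olson,Schmid}.
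\end{enumerate}

\section{Necessary results on permutation groups}\label{app:perm}

\begin{enumerate}[label=(B\arabic*)]
\item (Mar\'oti \cite{Maroti}.) Let $G$ be primitive of degree $n$. Then $|G|<n^{1+\lfloor\log n\rfloor}$, or $G$ is one of the four $4$-transitive Mathieu groups, or $\calA_m^r\le G\le\calS_m\wr\calS_r$ in the product action on $r$-tuples of $s$-subsets of $[m]$, with $n=\binom ms^r$.

\item (Scott's lemma \cite{Scott}.) Let $S$ be a nonabelian finite simple group. A subgroup of $S^b$ that projects onto every factor is a direct product of full diagonal subgroups, supported on the parts of a partition of $[b]$. For $S=\calA_m$ with $m\ge7$, every automorphism is induced by $\calS_m$. After relabelling, each of these diagonal subgroups therefore acts in the same way in all of its coordinates.
\end{enumerate}

\begin{thebibliography}{99}\small
\bibitem{Cameron} P. J. Cameron. \emph{Permutation Groups}. Cambridge University Press, 1999.
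\bibitem{DEN} J. Dixmier, P. Erd\H{o}s and J.-L. Nicolas. Sur le nombre d'invariants fondamentaux des formes binaires. \emph{C. R. Acad. Sci. Paris S\'er. I} 305, 1987.
\bibitem{DG} N. Dym and S. J. Gortler. Low dimensional invariant embeddings for universal geometric learning. arXiv:2205.02956.
\bibitem{FT} J. Falque and N. M. Thi\'ery. Classification of $P$-oligomorphic groups, conjectures of Cameron and Macpherson. arXiv:2005.05296.
\bibitem{GTS} S. Ganguly, K. Tran and R. Sarkar. Uniform $\calC^k$ approximation of $G$-invariant and antisymmetric functions, embedding dimensions, and polynomial representations. arXiv preprint, March 2024.
\bibitem{Gordeev} N. L. Gordeev. Coranks of elements of linear groups and the complexity of algebras of invariants. \emph{Leningrad Math. J.} 2, 1991.
\bibitem{Howe} R. Howe. ``The classical groups'' and invariants of binary forms. \emph{Proc. Sympos. Pure Math.} 48, 1988.
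\bibitem{Kac} V. G. Kac. Root systems, representations of quivers and invariant theory. \emph{Lecture Notes in Math.} 996, 1983.
\bibitem{KW} V. Kac and K. Watanabe. Finite linear groups whose ring of invariants is a complete intersection. \emph{Bull. Amer. Math. Soc.} 6, 1982.
\bibitem{Maroti} A. Mar\'oti. On the orders of primitive groups. \emph{J. Algebra} 258, 2002.
\bibitem{Olson} J. E. Olson. A combinatorial problem on finite abelian groups, I. \emph{J. Number Theory} 1, 1969.
\bibitem{Schmid} B. J. Schmid. Finite groups and invariant theory. \emph{Lecture Notes in Math.} 1478, 1991.
\bibitem{Scott} L. L. Scott. Representations in characteristic $p$. \emph{Proc. Sympos. Pure Math.} 37, 1980.
\bibitem{SNS} A. Syed, A. Nambiar and J. W. Siegel. Embedding dimension lower bounds for universality of Deep Sets and Janossy pooling. arXiv:2605.08377.
\bibitem{Wagstaff} E. Wagstaff, F. B. Fuchs, M. Engelcke, M. A. Osborne and I. Posner. Universal approximation of functions on sets. arXiv:2107.01959.
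\bibitem{Zaheer} M. Zaheer, S. Kottur, S. Ravanbakhsh, B. P\'oczos, R. Salakhutdinov and A. Smola. Deep Sets. \emph{NeurIPS}, 2017.
\end{thebibliography}

\end{document}
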